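# Making Underactuated Nonlinear Systems Locally Negative Imaginary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies local negative imaginary (NI) synthesis for nonlinear plants whose actuators and sensors need not coincide with the $p$ uncertainty channels. The plant is in a normal form for relative degree at most two, with a kinetic energy for the channels of relative degree two. Suppose a linear controller makes the linearized plant NI in a strict sense. We show that it extends to every nonlinear plant with this linearization if and only if $p=1$, or the actuators have rank at least $p-1$ and the sensors have rank $p$ at zero frequency. With a smaller actuator rank, one quadratic term can make uniform robust stabilization against NI uncertainty impossible for every bounded causal controller. For a given plant, under rank and regularity conditions, state feedback synthesis reduces exactly to Poisson bracket conditions and a linear matrix inequality. If this problem is feasible and the linearized actuators act through the uncertainty channels, we also determine the best robustness margin over all bounded causal controllers.

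**Keywords:** nonlinear negative imaginary systems, underactuated systems, linearization, robust control, Poisson brackets.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] grew out of the control of flexible structures, where the map from forces to colocated displacements is NI whatever the resonant frequencies and damping ratios are. If feedback gives a plant a strict form of the same property, then one inequality between DC gains guarantees stability against a whole class of unmodelled dynamics. For nonlinear systems, the NI property is dissipativity with respect to the product of the input and the derivative of the output [3], [4].

Shi, Petersen and Vladimirov asked when feedback can make a system NI, in analogy with feedback passivation [5]. They treated linear systems in [6]. In [7], they made nonlinear normal forms of relative degree at most two NI and applied this to systems with nonlinear NI uncertainty. Positive definite storage functions are obtained for a subclass in [8], and static feedback that preserves the NI property is studied in [9]. The nonlinear robust stabilization results in [7], [8] require each uncertainty channel to have its own actuator, entering at the same place.

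Linear NI synthesis has no such restriction. The control input and the uncertainty are separate ports, and controllers are computed from linear matrix inequalities (LMIs) or Riccati equations [2], [10], [11]. It is natural to ask what these designs achieve for a nonlinear plant. In $H_\infty$ control, a strict solution of the linearized state feedback problem always yields a local solution of the nonlinear problem [12]. The NI inequality behaves differently. It is an equality at every steady state, so it has no slack there to absorb higher order terms.

This paper answers the question locally for the plants of Section II, which have $p$ uncertainty channels.

1. Strict linear designs extend to all nonlinear plants with a given linearization exactly when $p=1$, or the DC ranks of the actuators and sensors are at least $p-1$ and $p$, respectively (Theorem 1).
2. For an individual plant with full DC sensor rank, independent actuators and a regular steady-state set, a Poisson bracket test decides which linear designs extend (Theorem 2). For state feedback, this gives a necessary and sufficient LMI (Corollary 1).
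3. Under rank conditions on the actuators, the bracket test is necessary for uniform robust stabilization by any bounded causal controller (Theorem 3). The controller may be discontinuous, time-varying or infinite-dimensional, and may measure the output of the uncertainty. With at most $p-2$ such actuators, the test fails generically even when the linearized problem is solvable (Theorem 4).
4. Suppose in addition that the plant is regular, the LMI is feasible and the linearized actuators act through the uncertainty channels. Then the best robustness margin is given by a semidefinite program, and smooth static state feedback approaches it (Theorem 5).

Several ingredients come from earlier work. The gradient form of the static response is known for input-output Hamiltonian systems [13]. Our storage function has the shape of the one in [8], and our controller is modelled on nonlinear output regulation [14]. The special role of one missing actuator, and the appearance of integrability conditions otherwise, are familiar from the matching equations of energy shaping [15], [16], where the closed loop has a prescribed mechanical form. Converse NI theorems for linear time-invariant systems are proved in [17]. Our converse uses the idea of an environment that harvests energy [18] and a convex conjugate of the required supply [19].

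Section II describes the plant and the synthesis problem. Section III determines when linear designs extend. Section IV treats robust stabilization. An example is given in Section V, and Section VI concludes the paper.

*Notation:* Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The gradient $\nabla V$ is a column, while partial derivatives such as $\Phi_y$ are rows. The Poisson bracket of scalar functions of $(y,w)\in\mathbb R^{2p}$ is
$$\{\Phi,\Theta\}=\Phi_y\Theta_w^T-\Phi_w\Theta_y^T .$$

## II. PRELIMINARIES

Consider the following version of the normal form in [7], with separate control and uncertainty inputs:
$$
\begin{aligned}
\dot z&=a_0(x)+g_0(x)u+d_0(x)w_1,\\
\dot\xi_1&=a_1(x)+g_1(x)u+d_1(x)w_1,\\
\dot\xi_2&=\xi_3,\\
\dot\xi_3&=a_2(x)+g_2(x)u+d_2(x)w_1+b(x)w_2,\\
y&=(\xi_1,\xi_2)=Cx,\qquad \zeta=c(x).
\end{aligned}\tag{1}
$$
Here $x=(z,\xi_1,\xi_2,\xi_3)\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ is the control input and $\zeta$ is the measurement. The uncertainty receives $y\in\mathbb R^p$ and returns $w=(w_1,w_2)$, where $\xi_i,w_i\in\mathbb R^{p_i}$ for $i=1,2$. The coefficients are smooth near $x=0$, the functions $a_i$ and $c$ vanish at $0$, and $b(0)$ is nonsingular. We write the state equation as $\dot x=F(x,u,w)$ and the linearization as
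$$\dot x=Ax+B_uu+B_ww,\qquad \zeta=C_sx .$$

**Assumption 1.** We have $B_w\ne0$, and near the origin there is a smooth function $K(x)$ with $K_{\xi_3}(x)b(x)=\xi_3^T$.

A *plant* is a system (1) satisfying Assumption 1. The function $K$ is a kinetic energy. It exists if $p_2\le1$, or if $b$ is symmetric and independent of $\xi_3$, as an inverse inertia matrix is. We subtract its value at $\xi_3=0$, so that $K$ and $\nabla K$ vanish there. With $p_2=0$, every smooth input-affine system whose output has a Jacobian of rank $p$ takes the form (1) locally.

A *smooth controller* is a system
$$\dot x_k=f_k(x_k,\zeta),\qquad u=h_k(x_k,\zeta)$$
of any finite order, possibly zero, where $f_k$ and $h_k$ are smooth and vanish at the origin. If $x_k$ is included in $z$, then the closed loop is again of the form (1), without $u$, and satisfies Assumption 1. For a closed loop we write $q=(z,y)$.

**Definition 1 (Locally NI Systems)** [4], [7]. A closed loop is locally NI if there is a positive semidefinite $C^1$ function $V$ such that $\dot V\le w^T\dot y$ for all $(x,w)$ near the origin.

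**Definition 2 (Strongly NI Systems).** A closed loop is strongly NI if its Jacobian matrix at the origin is Hurwitz, and there are $\epsilon>0$ and a smooth $V$ with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V(0)>0$ such that
$$\dot V\le w^T\dot y-\epsilon\|\dot q\|^2\tag{2}$$
for all $(x,w)$ near the origin.

Since $y$ is part of $q$, a strongly NI system is locally output strictly NI in the sense of [7]. For linear systems with $p_2=0$, Definition 2 amounts to the matrix conditions of the strongly strict NI lemma [20]. Taking second order terms in (2) shows that the linearization of a strongly NI system is strongly NI, with a quadratic storage function.

**Definition 3 (Linear Designs).** A linear design is a linear controller that makes the linearized plant strongly NI. Its DC gain is that of the resulting loop from $w$ to $y$. It *extends* to the plant if it is the linearization of a smooth controller that makes the plant strongly NI.

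The DC ranks of the actuators and sensors are
$$
r_a=\operatorname{rank}\begin{bmatrix}A&B_u\\ C&0\end{bmatrix}-n,\qquad
r_s=\operatorname{rank}\begin{bmatrix}A&B_w\\ C_s&0\end{bmatrix}-n .
$$
If $A$ is nonsingular, these are the ranks of $CA^{-1}B_u$ and $C_sA^{-1}B_w$. If $\zeta=x$, then $r_s=\operatorname{rank}B_w$.

## III. MAKING A SYSTEM NONLINEAR NI USING A LINEAR DESIGN

We begin with a closed loop $\dot x=F(x,w)$ whose Jacobian matrix is nonsingular. For small constant $w$, it has a unique equilibrium $X(w)$ near the origin. We call $w\mapsto CX(w)$ its *static characteristic*.

**Lemma 1** (see also [13]). If this closed loop is locally NI with storage function $V$, then $\nabla V(X(w))=C^Tw$, and its static characteristic is a gradient near $0$.

*Proof.* The NI inequality reads $(\nabla V(x)-C^Tw)^TF(x,w)\le0$. Given a vector $e$, solve $F(x,w)=te$ for $x$ near $X(w)$, divide by $t>0$ and let $t\to0$. This gives $(\nabla V(X(w))-C^Tw)^Te\le0$ for all $e$, which proves the first claim. It follows that $CX(w)$ is the gradient of $w^TCX(w)-V(X(w))$. ∎

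In particular, a linear strongly NI system with storage function $\frac12x^TPx$ has DC gain $G=CP^{-1}C^T>0$.

**Lemma 2.** A closed loop is strongly NI if and only if its linearization is strongly NI and its static characteristic is a gradient near $0$.

*Proof.* Only sufficiency remains to be shown. Let $\frac12x^TPx$ and $\epsilon$ satisfy (2) for the linearization, whose DC gain is $G>0$. The static characteristic has a local inverse with symmetric Jacobian. Hence the equilibria are given by
$$w=\nabla\Psi(y),\qquad z=Z(y),\qquad \xi_3=0,$$
where $\Psi$ and $Z$ are smooth, $\Psi(0)=0$ and $\nabla^2\Psi(0)=G^{-1}$. Define
$$V(x)=\Psi(y)+\tfrac12(z-Z(y))^TP_{zz}(z-Z(y))+K(x).$$
Then $\nabla V(X(w))=C^Tw$.

We first check that $\nabla^2V(0)=P$. For the linearization, (2) holds for all $(x,w)$ and is affine in $w_2$, so the coefficient of $w_2$ vanishes. This gives $P=\operatorname{diag}(P_{qq},b(0)^{-1})$. By Lemma 1, $PX'(0)=C^T$; i.e.,
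$$P_{zz}Z'(0)+P_{zy}=0,\qquad P_{yz}Z'(0)+P_{yy}=G^{-1}.$$
These identities and Assumption 1 give $\nabla^2V(0)=P$.

Now consider
$$D=w^T\dot y-\dot V=(C^Tw-\nabla V(x))^TF(x,w).\tag{3}$$
By Assumption 1, $D$ depends only on $(x,w_1)$. So does $\nu=\dot q$. The Jacobian of $\nu$ has full row rank at the origin, because the closed-loop Jacobian matrix is nonsingular.

Suppose $\nu=0$ at a point near the origin. Choose the small $w_2$ for which $\dot\xi_3=0$. Then $x=X(w)$, and both factors in (3) vanish. Thus $D$ and its gradient vanish wherever $\nu=0$. Taking $\nu$ as part of a coordinate system, Taylor's formula gives
$$D=\nu^TQ(x,w_1)\nu$$
with $Q$ continuous and symmetric. The quadratic part of $D$ is the corresponding expression for the linearization, so $Q(0)\ge\epsilon I$. Therefore (2) holds near the origin with $\epsilon/2$ in place of $\epsilon$. ∎

We now return to the plant. Let a linear design have matrices $(A_k,B_k,C_k,D_k)$ and closed-loop steady states
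$$x=X_0w,\qquad x_k=\Xi w,\qquad u=U_0w.$$

**Lemma 3.** Suppose $r_s=p$. The linear design extends if and only if there are smooth functions $X(w)=X_0w+O(\|w\|^2)$, $U(w)=U_0w+O(\|w\|^2)$ and $R(w)$ such that, near $0$,
$$F(X(w),U(w),w)=0,\qquad CX(w)=\nabla R(w).\tag{4}$$

*Proof.* Necessity follows from Lemma 1. For sufficiency, note that
$$A_k\Xi+B_kC_sX_0=0,\qquad C_k\Xi+D_kC_sX_0=U_0.\tag{5}$$
If $\Xi w=0$ and $C_sX_0w=0$, then $U_0w=0$ and $AX_0w+B_ww=0$. Since $r_s=p$, this forces $w=0$. Hence $w\mapsto(\Xi w,c(X(w)))$ is an immersion at $0$, and it has a smooth local left inverse $\hat w(x_k,\zeta)$. Put $\tilde x_k=x_k-\Xi\hat w$ and $\tilde\zeta=\zeta-c(X(\hat w))$, and use the controller
$$\dot x_k=A_k\tilde x_k+B_k\tilde\zeta,\qquad u=U(\hat w)+C_k\tilde x_k+D_k\tilde\zeta .$$
By (5), its linearization is the given design. For constant $w$, the point $(x,x_k)=(X(w),\Xi w)$ is a closed-loop equilibrium. The static characteristic is therefore $\nabla R$, and Lemma 2 applies. ∎

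Equations (4) are first order partial differential equations for $R$. If a function $\Phi$ vanishes on the graph of $\nabla R$, then along this graph
$$\Phi_yG+\Phi_w=0\tag{6}$$
with $G=\nabla^2R$. If two functions satisfy (6) at a point with the same symmetric $G$, then substitution shows that their Poisson bracket vanishes at that point. The following converse is classical.

**Lemma 4.** Let $\Theta_1,\dots,\Theta_k$, $k\geq 0$, be smooth functions that vanish at the origin and have independent differentials there. Suppose their pairwise brackets vanish on their common zero set $N$. If every $\Theta_i$ satisfies (6) at the origin with the same symmetric $G$, then there is a smooth $R$ with $\nabla R(0)=0$, $\nabla^2R(0)=G$ and $(\nabla R(w),w)\in N$ for small $w$.

*Proof.* The manifold $N$ is coisotropic. Locally, its quotient $\pi:N\to N_0$ by the null foliation is symplectic [21, Sec. 5.3]. The Lagrangian subspace $L=\{(Gw,w)\}$ lies in $T_0N$. Hence it contains $\ker d\pi$, and $d\pi(L)$ is Lagrangian. In Darboux coordinates on $N_0$, choose a Lagrangian submanifold tangent to $d\pi(L)$. Its preimage is a Lagrangian submanifold tangent to $L$. It is therefore locally the graph over $w$ of a gradient. ∎

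**Theorem 1.** Fix a linear plant that has a linear design. The following statements are equivalent.

(i) Either $p=1$, or $r_a\ge p-1$ and $r_s=p$.

(ii) Every linear design extends to every plant with this linearization.

(iii) Every plant with this linearization can be made strongly NI by some smooth controller.

*Proof.* (i)⇒(ii). If $p=1$, then every static characteristic is a gradient, and the linear design itself works by Lemma 2.

Otherwise, let $G$ be the DC gain of the design. Since $(A,B_u)$ is stabilizable, $[A\ \ B_u]$ has rank $n$. Thus $\mathcal M=\{F=0\}$ is locally a manifold of dimension $m+p$. Let $\rho(x,u,w)=(Cx,w)$. On $T_0\mathcal M$, the kernel of $\rho$ has dimension $m-r_a$ and meets the subspace $\{(X_0w,U_0w,w)\}$ only at $0$. Enlarge this subspace to a complement of the kernel, and take a submanifold $\mathcal M_1\subset\mathcal M$ tangent to that complement.

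Near the origin, $\rho$ maps $\mathcal M_1$ diffeomorphically onto a manifold $N\subset\mathbb R^{2p}$ of codimension $p-r_a\le1$. Its tangent space contains the graph of $G$. Since $\{\Theta,\Theta\}=0$ for every $\Theta$, Lemma 4 applies. Lifting the graph of $\nabla R$ to $\mathcal M_1$ gives the functions required in Lemma 3.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $p\ge2$, and let $G$ be the DC gain of a linear design. For orthonormal vectors $e_1,e_2\in\mathbb R^p$, consider the plant
$$
\dot x=Ax+B_uu+B_w(w+\phi(y)),\quad \zeta=C_sx,\quad \phi(y)=\tfrac12(e_2^Ty)^2e_1 .\tag{7}
$$
By (iii), some smooth controller makes it strongly NI. The closed-loop equilibria are parameterized by $y$, with $w=\nabla\Psi(y)$. The total input $v(y)=\nabla\Psi(y)+\phi(y)$ therefore satisfies
$$e_1^Tv'(y)e_2-e_2^Tv'(y)e_1=e_2^Ty .\tag{8}$$

Suppose $r_a\le p-2$. The steady-state pairs $(y,v)$ of the linear plant, with $u$ free, form a subspace of codimension $p-r_a\ge2$ that contains the graph of $G$. Hence we can choose $e_1,e_2$ so that all these pairs satisfy
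$$e_i^T(v-G^{-1}y)=0,\qquad i=1,2.\tag{9}$$
Then $e_i^Tv'(y)=e_i^TG^{-1}$. The left side of (8) is zero, which is a contradiction.

Suppose $r_s<p$. There is $(x_0,v_0)\ne0$ with $Ax_0+B_wv_0=0$ and $C_sx_0=0$. Together with $x_k=0$, this is a steady state of the linear design. Hence $v_0\ne0$ and $Cx_0=Gv_0\ne0$. After scaling, we can choose $e_2=Cx_0$. Adding $\theta(x_0,v_0)$ to $(x,v)$ does not change $\zeta$, so it preserves the closed-loop equilibria of (7). Thus $v(y+\theta e_2)=v(y)+\theta v_0$. The left side of (8) is then constant along $e_2$, which is again a contradiction. ∎

We next consider an individual plant with any number of independent actuators; i.e., with $r_a=m$. This condition says that the Jacobian of $F$ with respect to $(z,\xi_3,u)$ has full column rank at the origin. Solve $n-p+m$ of the equations $F=0$ for these variables, and substitute into the others. Near the origin, the equilibria are then smooth functions of $(y,w)$, subject to
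$$\Phi_1(y,w)=\dots=\Phi_{p-m}(y,w)=0.\tag{10}$$
Let $\mathcal L$ be the real span of the $\Phi_i$ and all their iterated brackets. Define the affine set, possibly empty,
$$
\mathcal G=\{G=G^T:\ \Phi(0)=0,\ \ \Phi_y(0)G+\Phi_w(0)=0\ \text{ for all }\Phi\in\mathcal L\}.\tag{11}
$$

**Definition 4 (Regular Plants).** The plant is regular if there are $\Theta_1,\dots,\Theta_k\in\mathcal L$, with independent differentials at the origin, such that all $\Phi_i$ and all $\{\Theta_i,\Theta_j\}$ vanish on $\{\Theta_1=\dots=\Theta_k=0\}$ near the origin.

**Theorem 2.** Suppose $r_a=m$ and $r_s=p$. If a linear design extends, then its DC gain belongs to $\mathcal G$. If the plant is regular, then the converse holds.

*Proof.* If the design extends, then the $\Phi_i$ vanish on the graph of $\nabla R$ in (4). By the observation after (6) and induction, so does every member of $\mathcal L$. Hence $\nabla^2R(0)\in\mathcal G$.

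Conversely, let the DC gain $G$ belong to $\mathcal G$. Lemma 4 gives $R$ with $\nabla^2R(0)=G$ whose gradient graph satisfies (10). The corresponding equilibria $X(w),U(w)$ solve (4). Their derivatives at $0$ satisfy $AX'+B_uU'+B_w=0$ and $CX'=G$. Since $r_a=m$, the only solution is $(X_0,U_0)$. Lemma 3 completes the proof. ∎

Let $\Pi$ be the diagonal projection that sets the $\xi_2$ component of a vector to zero.

**Corollary 1.** Suppose $\zeta=x$, $r_a=m$ and the plant is regular. Let $\gamma>0$. A smooth static state feedback can make the plant strongly NI, with linearized DC gain less than $\gamma^{-1}I$, if and only if there are $Y>0$, $M$ and $\epsilon>0$ such that $S=AY+B_uM$ satisfies
$$
SC^T=-B_w,\quad S+S^T\le-\epsilon\Pi,\quad CYC^T\in\mathcal G,\quad CYC^T<\gamma^{-1}I.\tag{12}
$$

*Proof.* The existence of a linear design implies $r_s=\operatorname{rank}B_w=p$. By Theorem 2, it suffices to show that the first two conditions characterize when $u=MY^{-1}x$ is a linear design with storage function $\frac12x^TY^{-1}x$.

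By Lemma 1, $SC^T=-B_w$ is necessary. Assume it, and put $\mu=Y^{-1}x-C^Tw$. Then $\dot x=S\mu$ and $\dot V-w^T\dot y=\mu^TS\mu$. Also, $S$ maps $\ker\Pi$ bijectively onto the subspace $\{q=0\}$.

Both the Hurwitz property and the inequality $S+S^T\le-\epsilon\Pi$ imply that $S$ is nonsingular. In that case, $\dot q=0$ if and only if $\Pi\mu=0$. Hence (2) is equivalent to this matrix inequality, up to the value of $\epsilon$. Finally, if $w=0$ and $S$ is nonsingular, then $\dot q\equiv0$ implies $\xi_3\equiv0$, $\dot x\equiv0$ and $x\equiv0$. LaSalle's principle gives the Hurwitz property. ∎

## IV. ROBUST STABILIZATION OF A SYSTEM WITH NONLINEAR NI UNCERTAINTY

Suppose the plant is connected to an uncertainty
$$H_c:\quad\dot x_c=f_c(x_c,y),\qquad w=h_c(x_c),$$
where $f_c$ is locally Lipschitz, $h_c$ is $C^1$, and both vanish at the origin. For $\gamma>0$, let $\mathcal U_\gamma$ be the class of such systems equipped with a positive definite, proper $C^1$ storage function $V_c$ satisfying
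$$\dot V_c\le y^T\dot w,\qquad V_c\ge\frac{\|w\|^2}{2\gamma}.$$
For a linear system with a nonsingular state matrix and quadratic storage, the second inequality says that the DC gain is at most $\gamma I$.

**Lemma 5.** Suppose a closed loop with state $x$ is strongly NI, with linearized DC gain $G<\gamma^{-1}I$. Then there are $\delta,\kappa>0$ such that, for every $H_c\in\mathcal U_\gamma$,
$$\|x(t)\|^2+V_c(x_c(t))\le\kappa\big(\|x(0)\|^2+V_c(x_c(0))\big),\qquad t\ge0,$$
whenever the expression in parentheses is at most $\delta$. Moreover, $x(t)\to0$ if $y^Tw\le\gamma\|y\|^2$ on every bounded complete trajectory of $H_c$ with constant $y$ and $w$.

*Proof.* As in [7], use $W=V+V_c-w^Ty$. Choose $\gamma'>\gamma$ with $G<I/\gamma'$. Then $\nabla^2V(0)>\gamma'C^TC$, and
$$|w^Ty|\le\tfrac{\gamma'}2\|y\|^2+\tfrac{\gamma}{\gamma'}V_c.$$
For small $x$, the function $W$ therefore lies between two positive multiples of $\|x\|^2+V_c$, with constants independent of $H_c$. While this quantity is small, so is $w$, and $\dot W\le-\epsilon\|\dot q\|^2$. This proves the bound.

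On the limit set of a trajectory, $\dot q\equiv0$. Hence $x$ is constant and $w=\nabla\Psi(y)$ there. Since $y^T\nabla\Psi(y)>\gamma\|y\|^2$ for small $y\ne0$, the additional condition forces $y=0$, and so $x=0$. ∎

For the converse, we allow many more controllers and ask less of them.

**Definition 5 (Bounded Causal Controllers).** A bounded causal controller assigns to each continuous signal $w$ on $[0,\infty)$ a measurable signal $u$, such that $u$ on $[0,T]$ depends only on $w$ on $[0,T]$, and $\|u(t)\|\le\bar u$ for a fixed constant $\bar u$.

The plant starts from $x(0)=0$. This definition therefore includes every well-posed bounded feedback that uses past and present values of $x$ and $w$. A smooth controller is included by switching it off when the closed-loop state leaves a compact neighbourhood of the origin.

**Definition 6 (Uniform Robust Stabilization).** A bounded causal controller *uniformly stabilizes* the plant against $\mathcal U_\gamma$ if, for each $\varepsilon>0$, there is $\delta>0$ with the following property. For every $H_c\in\mathcal U_\gamma$, every solution of the interconnection with $x(0)=0$ and $V_c(x_c(0))\le\delta$ satisfies $\|x(t)\|\le\varepsilon$ on its interval of definition. The *margin* $\gamma^*$ is the supremum of the $\gamma$ for which such a controller exists, and is zero if there is none.

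The essential requirement is that $\delta$ does not depend on $H_c$. Lemma 5 provides this uniformity.

Fix $\bar u$. We call $(\bar y,\bar w)$ *$\varepsilon$-holdable* if, for every $\eta>0$, the plant has a trajectory on $[0,\infty)$, from some initial state, with
$$w\equiv\bar w,\qquad \|u\|\le\bar u,\qquad\|x\|\le\varepsilon,\qquad\|y-\bar y\|\le\eta .$$
The next lemma is the counterpart of Lemma 1 for a controller that need have neither a storage function nor equilibria.

**Lemma 6.** Suppose a bounded causal controller uniformly stabilizes the plant against $\mathcal U_\gamma$. For each small $\varepsilon>0$, there are a convex $\varepsilon$-Lipschitz function $R:\mathbb R^p\to\mathbb R$ and a maximizer $v_0$ of $R(v)-\|v\|^2/(2\gamma)$ with the following property. The pair $(\nabla R(v),v)$ is $\varepsilon$-holdable at every point $v$ near $v_0$ where $R$ is differentiable.

*Proof.* Choose $v_*$ with $\|B_wv_*\|\ge\|B_u\|\bar u+2$. For small $\varepsilon$, the component of $F(x,u,v_*)$ along $B_wv_*$ is at least $1$ whenever $\|x\|\le\varepsilon$ and $\|u\|\le\bar u$. Hence no trajectory with $w\equiv v_*$ stays in this ball forever.

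Let $3\delta$ be the constant that Definition 6 assigns to $\varepsilon$. For a smooth signal $w$ with $w(0)=0$, let $y$ be the output of the controlled plant, and put
$$
\beta(v)=\frac{\|v\|^2}{2\gamma}-\delta,\qquad
\ell_t(v)=\int_0^ty^T\dot w\,ds+y(t)^T(v-w(t)).
$$
Call $(w,T)$ *admissible* if the plant trajectory exists on $[0,T]$ and
$$\ell_t(w(t))>\beta(w(t)),\qquad 0\le t\le T.\tag{13}$$

*Step 1: Admissible pairs satisfy $\|x\|\le\varepsilon$ on $[0,T]$.* Extend $w|_{[0,T]}$ to a smooth function $\omega$ on $\mathbb R$. Choose $\alpha>0$ with $\alpha T^2\le\delta$. Choose a smooth even function $\psi$ with $\psi(0)=0$, $0<\psi'\le1$ on $(0,\infty)$ and $\psi'=1$ on $[\delta,\infty)$. Consider the undamped oscillator
$$
\begin{gathered}
V_c(s_1,s_2)=\frac{\|\omega(s_1)\|^2}{2\gamma}+\alpha s_1^2+\psi(s_2),\\
\dot s_1=\frac{\partial V_c}{\partial s_2},\qquad
\dot s_2=-\frac{\partial V_c}{\partial s_1}+\omega'(s_1)^Ty,\qquad w=\omega(s_1).
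\end{gathered}
$$
It satisfies $\dot V_c=y^T\dot w$ and belongs to $\mathcal U_\gamma$. Put
$$s_1(t)=t,\qquad s_2(t)=3\delta+\int_0^ty^T\dot w\,ds-\frac{\|w(t)\|^2}{2\gamma}-\alpha t^2 .$$
By (13), $s_2>\delta$ on $[0,T]$. These functions and the plant trajectory therefore solve the interconnection. The initial storage is $\psi(3\delta)\le3\delta$, so Definition 6 gives the claim.

*Step 2: Continuation by a constant input.* Let $(w,T)$ be admissible, let $\ell_T(v)>\beta(v)$, and let $\eta>0$. We construct a signal $\tilde w$ that is admissible for all times and eventually equals $v$. Its affine functions will satisfy $\tilde\ell_t(v)\ge\ell_T(v)-\eta$ for all large $t$.

Let $\theta_0$ be a smooth monotone function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\tilde w=(1-\theta)w+\theta v,\qquad \theta(t)=\theta_0((t-T)/\tau).$$
By causality, nothing changes up to time $T$. On $[T,T+\tau]$, the signal $\tilde w$ and its total variation stay bounded as $\tau\to0$. Since the control is bounded, the solution exists there for small $\tau$, and its output is $y(T)+O(\tau)$. Hence
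$$\tilde\ell_t(\tilde w(t))=\ell_T(\tilde w(t))+O(\tau).$$
The concave function $\ell_T-\beta$ is positive at $w(T)$ and at $v$. It thus has a positive lower bound on the segment joining them, and $\tilde w(t)$ is within $O(\tau)$ of that segment. For small $\tau$, (13) holds up to $T+\tau$ and $\tilde\ell_{T+\tau}(v)\ge\ell_T(v)-\eta$.

After time $T+\tau$, both sides of (13) are constant. By Step 1, the solution remains in the ball $\|x\|\le\varepsilon$, and so it exists for all time.

*Step 3: Construction of $R$.* Define
$$R(v)=\sup\{\ell_T(v):(w,T)\text{ is admissible}\}.$$
By Step 2 and the choice of $v_*$, every admissible pair has $\ell_T(v_*)\le\beta(v_*)$. The slopes $y(T)$ have norm at most $\varepsilon$. Thus $R$ is finite, convex and $\varepsilon$-Lipschitz. Taking $T=0$ gives $R\ge0$. Hence $R-\beta$ attains a positive maximum at some $v_0$, and $R>\beta$ near $v_0$.

Let $v$ be near $v_0$ and let $\eta>0$. Choose an admissible pair with $\ell_T(v)>\max\{\beta(v),R(v)-\eta\}$, and apply Step 2. For all large $t$, we have $\tilde\ell_t(v)\ge R(v)-2\eta$, while $\tilde\ell_t\le R$ everywhere. The output $\tilde y$ therefore satisfies
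$$\tilde y(t)^Th\le R(v+h)-R(v)+2\eta\qquad\text{for all }h\in\mathbb R^p.$$
Suppose $R$ is differentiable at $v$. Maximizing over $\|h\|=\sqrt\eta$ bounds $\|\tilde y(t)-\nabla R(v)\|$ by a quantity that is independent of $t$ and tends to zero with $\eta$. The tails of these trajectories show that $(\nabla R(v),v)$ is $\varepsilon$-holdable. ∎

We need two facts about a finite convex function $R$ on $\mathbb R^p$. Let $\mathcal D$ be its set of differentiability points. This set has full measure, and $\nabla R$ is continuous on it.

- *Alexandrov's theorem* [22, Thms. 13.2 and 13.51]. At almost every $v\in\mathcal D$, there is a symmetric $G\ge0$ with $\nabla R(v')=\nabla R(v)+G(v'-v)+o(\|v'-v\|)$ for $v'\in\mathcal D$, and $R$ has the corresponding second order expansion. We call these Alexandrov points.
- *Jensen's lemma* [23, Lemma A.3]. Let $\varphi$ be $R$ minus a quadratic polynomial, and let $v_0$ be a strict local maximizer of $\varphi$. In every neighbourhood of $v_0$, the points at which $\varphi$ plus some linear function has a local maximum include a set of positive measure.

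**Lemma 7.** Suppose a bounded causal controller uniformly stabilizes the plant against $\mathcal U_\gamma$. Let $\Phi_1,\dots,\Phi_l$ be smooth near the origin. Suppose that, for some $\varepsilon_0>0$, they vanish at all $\varepsilon_0$-holdable pairs with $\|\bar w\|\le\varepsilon_0$. Then the set (11) formed from these functions contains a matrix with $0\le G\le\gamma^{-1}I$.

*Proof.* Take $R$ and $v_0$ from Lemma 6 with $\varepsilon$ small. Since $\|v_0\|^2/(2\gamma)\le R(v_0)-R(0)\le\varepsilon\|v_0\|$, we have $\|v_0\|\le2\gamma\varepsilon$. On a small open ball $\mathcal O$ around $v_0$, each $\Phi_i$ therefore has the property
$$\Phi(\nabla R(v),v)=0\quad\text{for all }v\in\mathcal D\cap\mathcal O.\tag{14}$$
Since $\mathcal D$ is dense, a smooth function with property (14) satisfies (6) at each Alexandrov point in $\mathcal O$. The bracket of two such functions vanishes at these points. By continuity of $\nabla R$ on $\mathcal D$, the bracket also has property (14). By induction, every $\Phi\in\mathcal L$ has it.

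Apply Jensen's lemma to
$$R(v)-\frac{\|v\|^2}{2\gamma}-\frac\varepsilon2\|v-v_0\|^2.$$
We obtain an Alexandrov point $v_\varepsilon\in\mathcal O$, within $\varepsilon$ of $v_0$, whose Hessian satisfies $0\le G_\varepsilon\le(\gamma^{-1}+\varepsilon)I$. At $(\nabla R(v_\varepsilon),v_\varepsilon)$, every $\Phi\in\mathcal L$ vanishes and satisfies (6) with $G_\varepsilon$. These points tend to the origin as $\varepsilon\to0$. Any limit point of $G_\varepsilon$ has the required properties. ∎

The following rank conditions ensure that holdable pairs are steady states. They involve only the linearization, and they imply $r_a=m$.

**Assumption 2.** The matrices
$$\begin{bmatrix}g_1(0)\\ g_2(0)\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}A-sI&B_u\\ C&0\end{bmatrix}$$
have full column rank for every purely imaginary $s$, including $s=0$.

**Theorem 3.** Suppose Assumption 2 holds. If some bounded causal controller uniformly stabilizes the plant against $\mathcal U_\gamma$, then $\mathcal G$ contains a matrix with $0\le G\le\gamma^{-1}I$.

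*Proof.* Let $(\bar y,\bar w)$ be $\varepsilon_0$-holdable with $\|\bar w\|\le\varepsilon_0$. Take trajectories with $\eta=1/i$, and shift the $i$th one to $[-i,\infty)$. Along a subsequence, the states converge locally uniformly and the controls converge weakly on bounded intervals. Since $F$ is affine in $u$, the limit is a trajectory on $\mathbb R$ with $\|x\|\le\varepsilon_0$, $w\equiv\bar w$ and $y\equiv\bar y$.

On this trajectory, $\dot\xi_1=0$ and $\dot\xi_3=0$. For small $\varepsilon_0$, the first rank condition gives $u=u^*(x,\bar w)$ almost everywhere, where $u^*$ is a fixed smooth function with $u^*(0,0)=0$. Hence $x(t)$ is smooth. Its derivative $\chi=\dot x$ is bounded and satisfies
$$\dot\chi=(A^*+\Delta(t))\chi,\qquad C\chi=0,$$
where $A^*=A+B_uu^*_x(0,0)$ and $\sup_t\|\Delta(t)\|=O(\varepsilon_0)$.

By the second rank condition, $(C,A^*)$ has no unobservable eigenvalue on the imaginary axis. Choose $L$ so that $A^*+LC$ has no eigenvalue there. Then $\chi$ is the unique bounded solution on $\mathbb R$ of the linear equation with state matrix $A^*+LC$ and forcing term $\Delta\chi$. This gives
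$$\sup_t\|\chi(t)\|\le O(\varepsilon_0)\sup_t\|\chi(t)\|.$$
For small $\varepsilon_0$, we conclude that $\chi=0$. Thus $(\bar y,\bar w)$ comes from an equilibrium near the origin and satisfies (10). Lemma 7 completes the proof. ∎

We can now show that the actuator threshold in Theorem 1 persists for all bounded causal controllers.

**Theorem 4.** Fix a linear plant with $r_s=p$ that has a linear design with DC gain $G<\gamma^{-1}I$.

(a) If $r_a\ge p-1$, then every plant with this linearization is uniformly stabilized against $\mathcal U_\gamma$ by a smooth controller.

(b) If $r_a\le p-2$, then some plant with this linearization has $\gamma^*=0$. If Assumption 2 also holds, then $\gamma^*=0$ whenever the second derivatives of $F$ at the origin lie in a certain open and dense subset of their possible values.

*Proof.* Part (a) follows from Theorem 1 and Lemma 5.

For (b), take the plant (7) with $e_1,e_2$ as in (9). Given a holdable pair, average the state equation over $[0,T]$. Let $T\to\infty$ and then $\eta\to0$, passing to subsequences. It follows that $(\bar y,\bar w+\phi(\bar y))$ is a steady-state pair of the linear plant. Hence Lemma 7 applies to
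$$\Phi_i=e_i^T(w+\phi(y)-G^{-1}y),\qquad i=1,2.$$
Direct calculation gives
$$\{\Phi_1,\Phi_2\}=e_2^Ty,\qquad\{\{\Phi_1,\Phi_2\},\Phi_2\}=1.\tag{15}$$
The set (11) is empty, so $\gamma^*=0$.

Now suppose Assumption 2 holds, and take any plant with this linearization. The linear parts of (10) define the steady-state pairs of the linear plant. After a fixed linear recombination, we may therefore assume that $\Phi_1,\Phi_2$ have linear parts $e_i^T(w-G^{-1}y)$. The number
$$\vartheta=\{\{\Phi_1,\Phi_2\},\Phi_2\}(0)$$
is a continuous function of the second derivatives of $F$ at the origin. Replacing $w$ by $w+\theta\phi(y)$ gives a plant with the same linearization. By the calculation in (15), it changes $\vartheta$ to $\vartheta+\theta$. Thus $\vartheta\ne0$ on an open and dense set, and there Theorem 3 gives $\gamma^*=0$. ∎

The bound in Theorem 3 is exact for the following class. The matched case considered in [7] corresponds to $E=I$.

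**Theorem 5.** Suppose $\zeta=x$, Assumption 2 holds, the plant is regular and $B_u=B_wE$ for some matrix $E$. Suppose (12) is feasible for some $\gamma>0$. Then
$$\frac1{\gamma^*}=\min\{\lambda_{\max}(G):G\in\mathcal G,\ G\ge0\},\tag{16}$$
with $\gamma^*=\infty$ if the minimum is zero. For each $0<\gamma<\gamma^*$, a smooth static state feedback uniformly stabilizes the plant against $\mathcal U_\gamma$.

*Proof.* Theorem 3 gives "$\ge$" in (16). For the reverse inequality, let $u=K_0x$ be a linear design obtained from (12), with storage matrix $P_0$ and DC gain $G_0\in\mathcal G$.

Take any $G\in\mathcal G$ with $G>0$. Each pair $(Gw,w)$ is a steady-state pair of the linear plant. Since $B_u=B_wE$, we have $Gw=G_0(w+E\tilde u)$ for some $\tilde u$. It follows that $G^{-1}-G_0^{-1}=E\Gamma$ for some matrix $\Gamma$.

The feedback $u=K_0x-\Gamma y$ replaces $w$ by $w-(G^{-1}-G_0^{-1})y$ in the original linear loop. As in potential energy shaping [9], it satisfies (2) with the storage matrix
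$$P=P_0+C^T(G^{-1}-G_0^{-1})C .$$
Since $P_0\ge C^TG_0^{-1}C$, we have $x^TPx\ge y^TG^{-1}y$. Also, $x^TPx=x^TP_0x$ when $y=0$. Hence $P>0$.

The steady states of the new loop satisfy $y=Gw$, and $x=0$ is the only one with $w=0$. LaSalle's principle gives the Hurwitz property, as in Corollary 1. We thus have a static linear design with DC gain $G$. By Theorem 2 and Lemma 5, it extends to a static feedback that works for every $\gamma<1/\lambda_{\max}(G)$.

Finally, any $G\ge0$ in $\mathcal G$ is the limit, as $\theta\downarrow0$, of the positive definite matrices $(1-\theta)G+\theta G_0\in\mathcal G$. ∎

## V. EXAMPLE

Consider a point mass on an elastic suspension, driven by one actuator whose direction tilts with the displacement:
$$
\ddot y+\dot y+\Lambda y=\begin{bmatrix}0\\ ay_1\\ 1\end{bmatrix}u+w,\qquad \Lambda=\operatorname{diag}(k,k,\lambda).
$$
Here $y\in\mathbb R^3$, $k>0$, $\lambda<k$, and the state is measured. We have $p=3$ and $m=1$. Assumptions 1 and 2 hold, and the linearization does not depend on $a$. Eliminating $u$ from the steady-state equations gives
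$$\Phi_1=w_1-ky_1,\qquad \Phi_2=w_2-ky_2+ay_1(\lambda y_3-w_3),$$
and
$$\{\Phi_1,\Phi_2\}=a(w_3-\lambda y_3).$$

If $a=0$, then the plant is regular and $\mathcal G=\{\operatorname{diag}(1/k,1/k,g):g\in\mathbb R\}$. The feedback $u=-(k-\lambda)y_3$ makes it strongly NI, and Theorem 5 gives $\gamma^*=k$.

If $a\ne0$, then the common zero set of the three functions is $\{w=\Lambda y\}$, and all further brackets vanish on it. For $\lambda>0$, we have $\mathcal G=\{\Lambda^{-1}\}$, and $u=0$ makes the plant strongly NI. For $\lambda\le0$, the set $\mathcal G$ has no positive semidefinite member. Theorems 3 and 5 give
$$\gamma^*=\max\{\lambda,0\}\qquad\text{for every }a\ne0 .$$
Thus, however small the tilt, no bounded causal controller improves on the margin of the uncontrolled plant.

Now add an actuator $u'$ in the first equation, so that $r_a=2=p-1$. Put $\sigma=y_3+ay_1y_2$ and use
$$u=-(k-\lambda)\sigma,\qquad u'=-(k-\lambda)ay_2\sigma .$$
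The closed loop is $\ddot y+\dot y+\nabla\Psi(y)=w$, where
$$\Psi(y)=\tfrac12y^T\Lambda y+\tfrac12(k-\lambda)\sigma^2.$$
It is strongly NI with storage function $\Psi(y)+\frac12\|\dot y\|^2$ and linearized DC gain $k^{-1}I$. Every $\gamma<k$ is again achieved, although the second actuator does not appear in the linearized feedback.

## VI. CONCLUSION

For the plants considered here, with $p\ge2$ uncertainty channels, linear strongly NI designs extend to all nonlinear plants exactly when the DC ranks of the actuators and sensors are at least $p-1$ and $p$. With fewer actuators, Poisson brackets of the steady-state equations restrict the achievable DC gains. Under Assumption 2, these restrictions apply to every bounded causal controller that is uniformly robustly stabilizing.

The results are local. The margin formula is proved only under the hypotheses of Theorem 5. For other regular plants satisfying Assumption 2, Corollary 1 and Theorem 3 give lower and upper bounds on the margin, which we have not shown to coincide.
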